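\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{assm}{Assumption}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\tth}{\tilde\theta}
\newcommand{\eps}{\varepsilon}
\newcommand{\He}{\operatorname{He}}

\title{Adaptive Systems with Closed--loop Reference Models:\\ A Conservation Law, Peaking and Dead Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A closed--loop reference model with feedback gain $\ell$ adds a term of size $\sqrt\ell\,\norm{e(0)}$ to the Lyapunov bound on the true tracking error. We determine whether this term is real, for single--input plants with matched uncertainty and accessible states, the gradient law without projection, and $\ell$ above a fixed threshold. A conservation law shows how the initial error is converted into parameter error. It follows that (a) there is no peaking when the effective learning rate $\rho$ is at least of order $\ell$, and (b) for controllable plants, the worst--case squared $\mathcal L_2$ norm of the true error has exact order $\ell/\rho+\min\{\rho/\ell,\ell\}$. Faster adaptation can therefore make tracking worse, even from the correct parameter. A first order plant whose reference model starts at zero ignores a step command for a dead time that we compute asymptotically. In higher order plants, under excitation conditions and for $\ell\ll\rho\lesssim\ell^2$, an arbitrarily small initial error produces a true error that lasts for a time of order $\rho/\ell$.
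\end{abstract}

\section{Introduction}
A reference model specifies the response that an adaptive system should have. In a {\em Closed--loop Reference Model} (CRM), the model following error $e$ is fed back into the model with a gain $\ell$ \cite{ste10,gib12,gib13}. This damps the oscillations caused by fast adaptation, but it also moves the target. The error that matters to the designer is still the {\em true error} $e^o$, between the plant and the {\em Open--loop Reference Model} (ORM).

The resulting trade--off was named the water--bed effect in \cite{gib12}, where it is supported by upper bounds and a simulation. With $\rho$ the effective learning rate and $\tth$ the parameter error, the Lyapunov argument used there gives, for large $\ell$,
\begin{equation}\label{old}
\norm{e^o}_{L_\infty}+\norm{e^o}_{L_2}\le C\Big(\sqrt\ell\,\norm{e(0)}+\sqrt{\ell/\rho}\,\norm{\tth(0)}\Big).
\end{equation}
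The same first term appears in \cite[Theorem 5.1]{yuc14}. In \cite{gib13} it is described as peaking with exponent $1/2$. The exponent is reduced to zero there by projecting the parameter onto a known bounded set, and the improvement is attributed to the projection. The term can also be avoided by assuming $e(0)=0$, an assumption criticized in \cite{gib13,ort14}. To our knowledge, it has not been asked whether the term describes anything that the adaptive system actually does.

This paper answers that question for the unprojected adaptive law of \cite{gib12}. When $\rho$ is at least of order $\ell$, the term can be deleted from the $\mathcal L_\infty$ bound. In the $\mathcal L_2$ bound it is attained, in the worst case, once $\rho$ is at least of order $\ell^2$. The transient caused by the initial error has bounded height, and it is its duration that grows with the gains.

The main contributions are the following.
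\begin{enumerate}
\item[(i)] A matrix conservation law for the CRM--adaptive system (Theorem \ref{thm:law}).
\item[(ii)] A bound on the state that is uniform over all large $\ell$ and all $\rho\ge\ell$, and that needs no projection (Theorem \ref{thm:peak}).
\item[(iii)] Matching upper and lower bounds on the worst--case $\mathcal L_2$ norm of $e^o$, for controllable plants, all large $\ell$ and all $\rho>0$ (Theorem \ref{thm:bed}).
\item[(iv)] Two results showing that the long transient occurs for ordinary fixed commands: a step in a first order plant (Theorem \ref{thm:dead}), and an exciting command in a higher order plant (Theorem \ref{thm:small}).
\end{enumerate}
Theorem \ref{thm:small} requires $\ell\ll\rho\lesssim\ell^2$. This range includes the rule that takes the feedback gain proportional to the square root of the adaptation rate \cite{ste12}.

Slow convergence has been studied before. High gain can freeze a gradient estimator \cite{bar05}. Closest to our work, \cite{jen18} constructs an unbounded invariant region of slow motion in scalar ORM and CRM systems, and shows that trajectories which start there with a large parameter error converge slowly. The dead time in Theorem \ref{thm:dead} is motion of this kind. What is new is that the CRM system creates the large parameter error by itself, from fixed initial data, and that its size and lifetime can be computed. Adding a function of the state to the parameter estimate, as our conservation law does, is an idea familiar from immersion and invariance designs \cite{ast03}. Here it is used only for analysis.

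Section II introduces the adaptive system and the conservation law. Section III contains the worst--case bounds. Section IV treats fixed commands. Section V discusses projection and initialization, and Section VI concludes. The longer proofs are in the appendices.

\section{The CRM--Adaptive System}
Consider the plant, reference model, controller and update law
\begin{equation}\label{sys}
\begin{aligned}
\dot x&=A_px+bu, & \dot x_m&=A_mx_m+br+\ell e,\\
u&=\theta^Tx+r, & \dot\theta&=-\gamma\,x\,e^TPb .
\end{aligned}
\end{equation}
Here $x\in\mathbb R^n$, $u$ is scalar, $e=x-x_m$, $\gamma>0$, and $r$ is bounded and piecewise continuous. The matrix $A_m$ is Hurwitz, and $P$ solves
\begin{equation}\label{lyap}
(A_m-\ell I)^TP+P(A_m-\ell I)=-I .
\end{equation}
After rescaling $u$, $r$, $\theta$ and $\gamma$, we may take $\norm b=1$.

\begin{assm}
There is a vector $\theta^*$ with $A_m=A_p+b\theta^{*T}$.
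\end{assm}

This assumption is in force throughout. The ORM is $\dot x_m^o=A_mx_m^o+br$ with $x_m^o(0)=x_m(0)$, and $e^o=x-x_m^o$. With $\tth=\theta-\theta^*$ and $v=\tth^Tx$,
\begin{equation}\label{err}
\dot x=A_mx+b(r+v),\qquad \dot e=(A_m-\ell I)e+bv,\qquad \dot e^o=A_me^o+bv .
\end{equation}
As in \cite{gib12}, let $a=\norm{A_m}$ and $\sigma=-\max_i\operatorname{Re}\lambda_i(A_m)$, and define the effective learning rate $\rho=\gamma/(\sigma+\ell)$.

\subsection{Preliminaries}
Norms are Euclidean, and $\He[M]=M+M^T$. The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on $\ell$ or $\gamma$, and they depend only on $(A_m,b)$, unless stated otherwise. We write $f\asymp h$ for $ch\le f\le Ch$.

\begin{defn}
The normalized gains are
\[
\lambda=\frac1{2b^TPb},\qquad g=\frac{\gamma}{2\lambda},\qquad k=\frac g\ell,\qquad \kappa=\frac g{\ell^2}.
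\]
With $\Pi=2\lambda P$ and $q=\Pi b$, so that $q^Tb=1$, the normalized signals are
\[
\eps=q^Te,\qquad z=e-b\eps,\qquad w=x-b\eps,\qquad \psi=\tth/k .
\]
\end{defn}

Equation \eqref{lyap} reads $2\ell P=I+A_m^TP+PA_m$. Hence $\Pi=I+O(1/\ell)$ and $\lambda=\ell+O(1)$ as $\ell\to\infty$. We always assume $\ell\ge\ell_0$, where $\ell_0\ge\max\{1,2a\}$ depends only on $(A_m,b)$. It is taken large enough that $\frac12I\le\Pi\le2I$ and $\ell/2\le\lambda\le2\ell$, and is increased once more in Section III-B. Then
\[
g\asymp\rho,\qquad k\asymp\rho/\ell,\qquad \kappa\asymp\rho/\ell^2 .
\]
For $n=1$ and $b=1$ we have $\eps=e$, $w=x_m$, $\lambda=\sigma+\ell$ and $g=\rho/2$.

Substitution in \eqref{sys} and \eqref{err} gives
\begin{align}
\dot\eps&=-\ell\eps+q^TA_me+v, & \dot\psi&=-\ell\eps x,\label{fast}\\
\dot z&=-\ell z+(I-bq^T)A_me, & \dot w&=A_mw+b(r+\ell\eps)+Fe,\label{zw}
\end{align}
where $F=A_mbq^T-bq^TA_m$ satisfies $\norm F\le C$. The standard Lyapunov function is
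\begin{equation}\label{V}
V=e^T\Pi e+\kappa\norm\psi^2=e^T\Pi e+\norm{\tth}^2/g,\qquad \dot V=-2\lambda\norm e^2 .
\end{equation}
It shows that, for fixed gains, all signals are bounded and $e\in\mathcal L_2$.

\subsection{The Conservation Law}
\begin{thm}\label{thm:law}
Along every solution of \eqref{sys}, the symmetric matrices
\[
S=ww^T+b\psi^T+\psi b^T,\qquad J=S-\big(\eps^2+\kappa\norm\psi^2\big)bb^T
\]
satisfy
\begin{align}
\dot S&=\He\big[(A_mw+br+Fe)w^T\big]-2\ell\eps^2\,bb^T,\label{S}\\
\dot J&=\He\big[(A_mw+br+Fe)w^T\big]-2\eps\,(q^TA_me)\,bb^T.\label{J}
\end{align}
In particular, $\norm{\dot J}\le C(\norm x^2+\norm{x_m}^2+r^2)$, whatever the values of $\ell\ge\ell_0$, $\gamma$ and $\theta$.
\end{thm}
\begin{proof}
By \eqref{fast} and \eqref{zw}, the terms of $\dot S$ with the factor $\ell$ sum to $\ell\eps\He[b(w-x)^T]=-2\ell\eps^2bb^T$. This proves \eqref{S}. Since $\kappa\ell\,\psi^Tx=v$,
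\[
\frac d{dt}\big(\eps^2+\kappa\norm\psi^2\big)=-2\ell\eps^2+2\eps\,q^TA_me .
\]
Subtracting $bb^T$ times this identity from \eqref{S} gives \eqref{J}.
\end{proof}

Let $P_0$ solve $A_m^TP_0+P_0A_m=-I$. Taking the trace of \eqref{S} against $P_0$ and completing the square gives a second storage function, which is linear in the parameter error:
\begin{equation}\label{W}
W=w^TP_0w+2b^TP_0\psi,\qquad
\dot W\le-\tfrac12\norm w^2+C\big(r^2+\norm e^2\big)-2\ell\,(b^TP_0b)\,\eps^2 .
\end{equation}

\begin{rem}
When the gains are large and the states are bounded, $J$ is almost constant during the fast initial transient. The term $\eps^2$ disappears in that transient, so $w$ and $\psi$ must compensate for it. If $w$ cannot do so alone, then $\psi$ must change. A change in $\psi$ is a change $k$ times larger in $\theta$.
\end{rem}

\begin{rem}
The law gives the water--bed effect an integral form. Let $n=1$, $b=1$, $r=0$, $x_m(0)=0$ and $x(0)\ne0$, and let $p(t)=A_p+\theta(t)$ be the closed--loop pole. By Lemma \ref{lem:dis}(i) below, $x\to0$ and $p$ converges, so $p(\infty)\le0$. Integrating \eqref{S} gives
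\[
\sigma\norm{x_m}_{L_2}^2+\ell\norm e_{L_2}^2=\frac{2\ell}\rho\big(p(0)-p(\infty)\big)\ge\frac{2\ell}\rho\,p(0).
\]
As in Bode's sensitivity integral, an unstable pole forces a minimum area. This minimum does not depend on $x(0)$.
\end{rem}

\section{Transient Performance of CRM--adaptive Systems}
We first derive upper bounds for arbitrary data. We then show that the $\mathcal L_2$ bound has the correct order for every pair of gains.

\subsection{Bounds on $\tth(t)$, $x(t)$ and $e^o(t)$}
\begin{thm}\label{thm:peak}
Let $\ell\ge\ell_0$ and $\gamma>0$. Write $e_0=e(0)$, $\tth_0=\tth(0)$ and $R=\norm{x(0)}+\norm{x_m(0)}+\norm r_{L_\infty}$. Every solution of \eqref{sys} satisfies
\begin{align}
\norm{\tth}_{L_\infty}&\le C\Big(\norm{\tth_0}+\norm{e_0}\min\big\{R\rho/\ell,\sqrt\rho\big\}\Big),\label{b1}\\
\norm x_{L_\infty}^2+\norm{x_m}_{L_\infty}^2+\norm{e^o}_{L_\infty}^2&\le C\Big(R^2+\frac\ell\rho\norm{\tth_0}+\frac1\rho\norm{\tth_0}^2\Big),\label{b2}\\
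\norm{e^o}_{L_2}^2&\le C\Big(\frac\ell\rho\norm{\tth_0}^2+\norm{e_0}^2\big(1+\min\{R^2\rho/\ell,\ell\}\big)\Big).\label{b3}
\end{align}
\end{thm}
\begin{proof}See Appendix \ref{app:peak}.\end{proof}

\begin{rem}
By \eqref{b2}, the peaking exponent is zero whenever $\rho\ge c\ell$. No projection and no known bound on $\theta^*$ are needed. The coefficient of $\ell/\rho$ is also linear in $\norm{\tth_0}$, whereas the square of \eqref{old} is quadratic in it.
\end{rem}

\subsection{Water--Bed Effect}
\begin{defn}
Let $\mathcal E(\ell,\rho)$ be the supremum of $\norm{e^o}_{L_2}^2$ over all initial conditions with $x_m(0)=0$, $\norm{x(0)}\le1$ and $\norm{\tth(0)}\le1$, and all $C^1$ commands with $|r|\le1$ and $|\dot r|\le1$.
\end{defn}

The next lemma shows that any parameter error left over from regulation can later be turned into true error by an arbitrarily small command. Let $G_\ell(s)=((s+\ell)I-A_m)^{-1}b$, and define
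\begin{equation}\label{mu}
\mu=\sup_{\omega\in\mathbb R}\frac{\norm{G_0(j\omega)}}{\norm{G_\ell(j\omega)}}\ \ge\ \frac{\ell-a}a .
\end{equation}
The inequality follows by taking $\omega=0$.

\begin{lem}\label{lem:dis}
Fix $\ell\ge\ell_0$, $\gamma>0$ and the initial conditions.
\begin{enumerate}
\item[(i)] If $r\equiv0$, then $x\in\mathcal L_2$, $x\to0$, $e\to0$, and $\tth$ has a limit $\tth_\infty$.
\item[(ii)] Let $(A_m,b)$ be controllable and $r_0>0$. The supremum of $\norm{e^o}_{L_2}^2$ over $C^1$ commands with $|r|,|\dot r|\le r_0$ is at least $\mu^2\norm{\tth_\infty}^2/\gamma$, with $\tth_\infty$ as in (i).
\end{enumerate}
\end{lem}
\begin{proof}See Appendix \ref{app:dis}.\end{proof}

\begin{thm}\label{thm:bed}
Let $(A_m,b)$ be controllable. For all $\ell\ge\ell_0$ and all $\rho>0$,
\begin{equation}\label{order}
\mathcal E(\ell,\rho)\asymp\frac\ell\rho+\min\Big\{\frac\rho\ell,\ \ell\Big\}.
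\end{equation}
The lower bound $c\min\{\rho/\ell,\ell\}$ holds already for $\theta(0)=\theta^*$.
\end{thm}
\begin{proof}
The right side of \eqref{order} is at least $1$, so the upper bound follows from \eqref{b3}. By \eqref{mu}, $\mu^2/\gamma\ge c/k$. Lemma \ref{lem:dis} therefore gives $\mathcal E\ge c\norm{\tth_\infty}^2/k$ for every admissible initial condition.

First take $x(0)=0$ and $\norm{\tth(0)}=1$. With $r\equiv0$ the solution is constant, so $\mathcal E\ge c/k$.

Next take $x(0)=b$, $\tth(0)=0$ and $r\equiv0$. Then $z(0)=w(0)=0$, $W(0)=0$ and $V(0)=1$. By \eqref{zw}, $\norm z_{L_2}\le C\norm e_{L_2}/\ell$. For $\ell_0$ large enough this gives $\norm\eps_{L_2}\ge\frac12\norm e_{L_2}$, and integrating \eqref{W} gives
\[
2b^TP_0\psi_\infty\le C\norm e_{L_2}^2-\tfrac\ell2(b^TP_0b)\norm e_{L_2}^2\le-c\lambda\norm e_{L_2}^2,\qquad \psi_\infty=\tth_\infty/k .
\]
By \eqref{V}, $2\lambda\norm e_{L_2}^2=1-\kappa\norm{\psi_\infty}^2$. Thus $C\norm{\psi_\infty}+\kappa\norm{\psi_\infty}^2\ge1$, and so $\norm{\psi_\infty}^2\ge c\min\{1,1/\kappa\}$. It follows that $\mathcal E\ge ck\norm{\psi_\infty}^2\ge c\min\{k,\ell\}$.
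\end{proof}

Theorem \ref{thm:bed} leads to three observations.
\begin{itemize}
\item For $\rho\le\ell$, we have $\mathcal E\asymp\ell/\rho$. This is the side of the water--bed illustrated in \cite{gib12}, where adaptation is too slow.
\item For $\rho\ge\ell$, we have $\mathcal E\asymp\min\{\rho/\ell,\ell\}$. There is thus a second side, where adaptation is too fast. For $\rho\ge\ell^2$ the first term of \eqref{old} is attained in $\mathcal L_2$.
\item As $\ell\to\infty$, $\mathcal E$ stays bounded if and only if $\rho\asymp\ell$. This is the scaling proposed in \cite{gib13}. Without projection it is the only one with this property.
\end{itemize}
The second side is caused by the CRM. With $\ell=0$ we have $e^o=e$, and the Lyapunov bound on $\norm e_{L_2}$ only improves as $\gamma$ increases.

\section{Response to a Fixed Command}
The commands used in Lemma \ref{lem:dis} depend on the plant and on the gains. In this section the command and the initial conditions are fixed, and only the gains vary. Both results allow $\theta(0)=\theta^*$.

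\subsection{First Order Plants}
\begin{thm}\label{thm:dead}
Let $n=1$, $b=1$, $A_m=-\sigma$ and $x_m(0)=0$. Fix $x(0)=x_0\neq0$, $\theta(0)$, and a constant command $r\neq0$. Define
\begin{equation}\label{Td}
T_d=\frac{\ell}{\rho\,r^2}\Big(\sqrt{\ell^2+\rho x_0^2/2}-\ell\Big)^2 .
\end{equation}
Let $\ell\to\infty$ and $\rho/\ell\to\infty$ in any manner. Then $T_d\to\infty$, the function $\tau\mapsto x(T_d\tau)$ tends to zero uniformly on compact subsets of $(0,1)$, and
\[
\int_0^\infty\Big|x(T_d\tau)-\frac r\sigma\mathbf 1_{\{\tau>1\}}\Big|^2d\tau\to0 .
\]
In particular, $\norm{e^o}_{L_2}^2=(1+o(1))(r/\sigma)^2\,T_d$.
\end{thm}
\begin{proof}See Appendix \ref{app:dead}.\end{proof}

\begin{rem}
The ORM approaches $r/\sigma$ with time constant $1/\sigma$. The plant instead collapses to zero and stays there until time $T_d$. Asymptotically,
\[
T_d\sim\frac{x_0^4}{16r^2}\,\frac\rho\ell\quad\text{if }\rho\ll\ell^2,\qquad\qquad
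T_d\sim\frac{x_0^2}{2r^2}\,\ell\quad\text{if }\rho\gg\ell^2 .
\]
These are the two branches of the minimum in \eqref{order}.
\end{rem}

\subsection{Higher Order Plants}
In Theorem \ref{thm:dead} the initial error equals the initial state. For $n\ge2$ an arbitrarily small error is enough.

\begin{assm}\label{asm:pe}
The vector $x_m(0)$ is not a multiple of $b$, and there are $m,T,\alpha>0$ such that, for all $t\ge0$,
\[
\norm{x_m^o(t)}\ge m,\qquad \int_t^{t+T}x_m^o\,x_m^{oT}\,d\tau\ge\alpha I .
\]
\end{assm}

For example, let $n=2$, let $(A_m,b)$ be controllable and let $r=\sin t$. The steady state response is a nondegenerate ellipse. The assumption holds if $x_m^o$ is this response, with the phase of $r$ shifted if necessary so that $x_m(0)$ is off the line through $b$.

\begin{thm}\label{thm:small}
Let $n\ge2$. Fix $r$ and $x_m(0)$ satisfying Assumption \ref{asm:pe}, and fix $K_2>0$. There is a $\delta>0$ with the following property. For every $\theta(0)$, and every $e_0=e(0)$ with $\norm{e_0}\le\delta$ and $b^Te_0\ne0$, there are $c,C,K_1>0$ such that $K_1\ell\le\rho\le K_2\ell^2$ implies
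\[
\norm{e(t)}\le\frac C\ell\quad\text{for all }t\ge1,\qquad\qquad
\int_t^{t+T}\norm{e^o}^2d\tau\ge c\quad\text{for all }1\le t\le c\,\frac\rho\ell .
\]
\end{thm}
\begin{proof}See Appendix \ref{app:small}.\end{proof}

\begin{rem}
The model following error therefore suggests almost perfect tracking while the true error does not decay. The following formal limit, which is not used in the proof, explains why. After the fast transient, $\psi^Tx=0$ and $\dot\psi=-vx$. Differentiating the constraint gives
\[
v=\frac{\psi^T(A_mx+br)}{\norm x^2-b^T\psi}.
\]
The vector $\psi$ keeps its length and turns so as to stay orthogonal to $x$. Turning it requires a nonzero $v$, and this input disturbs the plant.
\end{rem}

\section{Comments on Projection and Initialization}
Suppose that the update law includes the projection of \cite{gib12}, so that $\norm{\tth}\le\tth_{\max}$ and $\dot V\le-2\lambda\norm e^2$. In Appendix \ref{app:peak} we then have $\ell V(t_1)\le2\tth_{\max}^2/k$, and hence
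\[
\norm{e^o}_{L_2}^2\le C\big(\norm{e_0}^2+\tth_{\max}^2\,\ell/\rho\big).
\]
This agrees with \cite{gib13}. A fixed projection set thus removes the second term of \eqref{order}. If the set is so large that it contains the ball given by \eqref{b1}, the projection is never active and Theorems \ref{thm:dead} and \ref{thm:small} apply unchanged. What projection contributes is a limit on the duration of the transient.

Choosing $x_m(0)=x(0)$ also removes the second term, by \eqref{b3}. This only protects the start. A later jump in the plant state, such as one caused by an impulsive disturbance, acts as a new initial error unless the reference model is reset.

\section{Conclusion}
For the single--input CRM--adaptive system without projection and with large $\ell$, the initial error does not cause peaking. It can instead be stored in the adaptive parameter, as described by a conservation law, and released slowly as true tracking error. For controllable plants the worst--case energy of that error has order $\ell/\rho+\min\{\rho/\ell,\ell\}$, so the learning rate can be too large as well as too small. Persistent disturbances, output feedback, and the range $\rho\gg\ell^2$ in Theorem \ref{thm:small} are not treated here.

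\appendices
\section{Proof of Theorem \ref{thm:peak}}\label{app:peak}
Let $t_1\in[0,\infty]$ be the first time at which $\kappa\norm\psi^2\ge e^T\Pi e$. On $[0,t_1)$ we have $V\le2e^T\Pi e\le4\norm e^2$, so \eqref{V} gives $\dot V\le-\ell V/4$. Hence
\begin{equation}\label{L1}
\norm{e(t)}\le C\norm{e_0}\exp(-\ell t/8)\ \text{ on }[0,t_1),\qquad \ell\int_0^{t_1}\norm e\,dt\le C\norm{e_0}.
\end{equation}
The reference model equation then gives $\norm{x_m}+\norm x\le CR$ on $[0,t_1)$. By \eqref{fast}, $\norm\psi\le\norm{\psi(0)}+CR\norm{e_0}$ on that interval. If $t_1<\infty$, then for $t\ge t_1$,
\begin{equation}\label{after}
\kappa\norm{\psi(t)}^2\le V(t)\le V(t_1)\le2\kappa\norm{\psi(t_1)}^2 .
\end{equation}
In either case,
\begin{equation}\label{psib}
\norm\psi_{L_\infty}\le C\big(\norm{\tth_0}/k+R\norm{e_0}\big).
\end{equation}
We also have $\norm{\tth}^2\le gV(0)\le2g\norm{e_0}^2+\norm{\tth_0}^2$. These two bounds give \eqref{b1}.

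Since $\norm{P_0}\norm w^2\ge W-C\norm\psi$, inequality \eqref{W} implies
\[
\dot W\le-cW+C\big(\norm\psi_{L_\infty}+\norm r_{L_\infty}^2+\norm e_{L_\infty}^2\big).
\]
Moreover, $\norm e_{L_\infty}^2\le2V(0)\le C(R^2+\norm{\tth_0}^2/g)$. With \eqref{psib}, this bounds $W$ from above by the right side of \eqref{b2}. The same bound follows for $\norm w^2\le C(W+C\norm\psi)$. Now \eqref{b2} follows from $x=w+b\eps$, $x_m=x-e$ and $\norm{x_m^o}\le CR$.

Finally, $e^o=e+\Delta$, where $\Delta=x_m-x_m^o$ satisfies
\begin{equation}\label{Delta}
\dot\Delta=A_m\Delta+\ell e,\qquad\Delta(0)=0 .
\end{equation}
Split the input at $t_1$. Young's convolution inequality, \eqref{L1} and \eqref{V} give
\[
\norm\Delta_{L_2}^2\le C\Big(\ell\int_0^{t_1}\norm e\,dt\Big)^2+C\ell^2\int_{t_1}^\infty\norm e^2dt\le C\norm{e_0}^2+C\ell V(t_1),
\]
where the last term is absent if $t_1=\infty$. By \eqref{V}, \eqref{after} and \eqref{psib},
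\[
\ell V(t_1)\le\min\big\{2k\norm{\psi(t_1)}^2,\ \ell V(0)\big\}\le C\norm{\tth_0}^2/k+C\norm{e_0}^2\min\{kR^2,\ell\}.
\]
Together with $\norm e_{L_2}^2\le V(0)/\ell$, this proves \eqref{b3}. \qed

\section{Proof of Lemma \ref{lem:dis}}\label{app:dis}
In this appendix the gains are fixed. Constants may depend on the gains, the data and the signal $\nu_0$ chosen below, but not on the small parameter $\eta$.

{\em (i)} The function $W$ is bounded and $e\in\mathcal L_2$. By \eqref{W}, $w\in\mathcal L_2$, and so $x\in\mathcal L_2$. Therefore $\dot\psi=-\ell\eps x$ is integrable and $\tth$ converges. The derivatives $\dot x$ and $\dot e$ are bounded, so $x$ and $e$ tend to zero. Denote this solution by $\bar x$, $\bar e$, $\bar v$. Note that $\bar v$ and $\dot{\bar v}$ also tend to zero.

{\em (ii)} We use the following classical result \cite{mor77,nar89}. Let $x(t)$ be a given bounded signal with bounded derivative. Suppose that it is persistently exciting, meaning that $\int_t^{t+T}xx^Td\tau\ge\alpha I$ for some $T,\alpha>0$ and all large $t$. Then every solution of the linear system
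\begin{equation}\label{ltv}
\dot e=(A_m-\ell I)e+bx^T\tth,\qquad\dot{\tth}=-\gamma xb^TPe
\end{equation}
tends to zero exponentially.

Fix $0<\mu'<\mu$. By continuity there are $\omega_*>2\beta>0$ such that
\[
\norm{G_0(j\omega)}\ge\mu'\norm{G_\ell(j\omega)}\quad\text{on}\quad\Omega=\big\{\omega:\big||\omega|-\omega_*\big|\le2\beta\big\}.
\]
Let $\nu_0$ be a sum of $n$ sinusoids with distinct frequencies $\omega_i$ within $\beta$ of $\omega_*$. Let $\xi$ be the steady state solution of $\dot\xi=A_m\xi+b\nu_0$. If $h^T\xi\equiv0$, then $h^TG_0$ vanishes at $2n$ points. It then vanishes identically, and $h=0$ by controllability. So the mean of $\xi\xi^T$ is positive definite, and $\xi$ is persistently exciting.

Given $\eta\in(0,1)$, choose $t_\eta\ge1/\eta$ such that $\norm{\bar x}$, $\norm{\bar e}$, $|\bar v|$ and $|\dot{\bar v}|$ are at most $\eta$ on $[t_\eta,\infty)$. Let $\chi$ be a smooth function equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Define $x$, with the given initial value, by
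\[
\dot x=A_mx+b\nu,\qquad \nu(t)=\chi(t-t_\eta)\,\bar v(t)+\eta\big(1-\chi(t-t_\eta)\big)\nu_0(t-t_\eta).
\]
Let $(e,\tth)$ solve \eqref{ltv} with the given initial values, and set $r=\nu-\tth^Tx$. Then $r$ is $C^1$, and $(x,\,x-e,\,\theta^*+\tth)$ is the solution of \eqref{sys} for this command. On $[0,t_\eta]$ it is the solution from (i), and $r=0$ there.

Move the time origin to $t_\eta$, and take all norms over $t\ge0$. Then $x=\eta\xi+\zeta$ with $\norm{\zeta(t)}\le C\eta\exp(-ct)$. By \eqref{V}, $\norm{\tth}$, $\norm e$ and $\norm e_{L_2}$ are at most $C$. Consequently
\[
\norm x+\norm{\dot x}+\norm{\dot{\tth}}+\norm{\dot{\tth}}_{L_2}\le C\eta,\qquad |r|+|\dot r|\le C\eta .
\]
So $r$ is admissible for small $\eta$. The signal $x$ is persistently exciting, so $(e,\tth)\to0$ exponentially. By \eqref{V},
\begin{equation}\label{paid}
\norm e_{L_2}^2=\frac{V(0)}{2\lambda}\ \longrightarrow\ \frac{\norm{\tth_\infty}^2}\gamma\qquad\text{as }\eta\to0 .
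\end{equation}

Let $\mathcal F$ denote the Fourier transform of a signal extended by zero to $t<0$. We have $j\omega\,\mathcal F\tth=\tth(0)+\mathcal F\dot{\tth}$, so the $\mathcal L_2$ norm of $\mathcal F\tth$ over $|\omega|\ge\beta$ is at most $C$. In $v=\eta\tth^T\xi+\tth^T\zeta$, the transform of the first term is $\eta$ times a fixed linear combination of the shifts of $\mathcal F\tth$ by $\pm\omega_i$. The second term has $\mathcal L_2$ norm at most $C\eta$. Hence the $\mathcal L_2$ norm of $\mathcal Fv$ outside $\Omega$ is at most $C\eta$.

At the new time origin, $e$ and $e^o$ are $o(1)$ as $\eta\to0$. By \eqref{err}, $\mathcal Fe=G_\ell\mathcal Fv+o(1)$ and $\mathcal Fe^o=G_0\mathcal Fv+o(1)$ in $\mathcal L_2$. Parseval's identity now gives $\norm{e^o}_{L_2}\ge\mu'\norm e_{L_2}-o(1)$. Apply \eqref{paid} and let $\mu'\to\mu$. \qed

\section{Proof of Theorem \ref{thm:dead}}\label{app:dead}
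Constants may depend on the fixed data. Recall that $g=\rho/2$, and put
\[
\Phi=\sqrt{\ell^2+gx_0^2}-\ell,\qquad\Psi=\Phi/k,\qquad\varphi=-\tth/\Phi=-\psi/\Psi .
\]
The identity $\Phi(\Phi+2\ell)=gx_0^2$ gives
\begin{equation}\label{scales}
2\Psi+\kappa\Psi^2=x_0^2,\qquad\Psi=\frac{\ell x_0^2}{\Phi+2\ell},\qquad 2r^2T_d=\Phi\Psi .
\end{equation}
Also $\Phi\asymp\min\{k,\sqrt g\}\to\infty$ and $T_d\asymp\min\{\Phi,\ell\}\to\infty$. By Theorem \ref{thm:peak}, the signals $x$, $x_m$, $e$, $e^o$ and $\varphi$ are bounded uniformly in the gains, and so $|v|\le C\Phi$. Let $t_*=k^{-1/2}$. Then $t_*\to0$ and
\[
\Phi t_*=\Psi/t_*=\sqrt{\Phi\Psi}\to\infty .
\]

\subsection{The initial transient}
Since $|\dot e|\le C(\ell+\Phi)$, we have $|e|\ge|x_0|/2$ on $[0,t_0]$, where $t_0=c/(\ell+\Phi)$. By \eqref{scales}, $\ell\int_0^{t_0}e^2dt\ge c\Psi$. Here $S=x_m^2+2\psi$ and $S(0)=O(1/k)=o(\Psi)$. For $t_0\le t\le t_*$, equation \eqref{S} therefore gives
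\[
2\psi(t)\le S(t)\le o(\Psi)+Ct_*-c\Psi .
\]
So there is a $c_1>0$ such that, for large gains, $\varphi\ge c_1$ on $[t_0,t_*]$.

Fix $0<\eta<\min\{c_1,1/2\}$. Let $t_\eta$ be the first time after $t_0$ at which $\varphi=\eta$, or $2T_d$ if that is earlier. Then $t_\eta>t_*$. Until the last subsection, constants may also depend on $\eta$. From $\dot x=-(\sigma+\Phi\varphi)x+r$ and $\Phi t_0\le C$,
\begin{equation}\label{xsmall}
|x(t)|\le C\exp(-\eta\Phi t)+C/\Phi\qquad\text{on }[0,t_\eta].
\end{equation}
Next use $\dot x_m=-\lambda x_m+\ell x+r$ with $x_m(0)=0$. Splitting the convolution at $t/2$ and using $\ell\exp(-\ell t/2)\le2/t$, we obtain
\[
|x_m(t)|\le C\Big(\frac1\ell+\frac1\Phi+\exp(-\eta\Phi t/2)+\frac1{\Phi t}\Big)\qquad\text{on }(0,t_\eta].
\]
Thus $x$, $x_m$ and $e$ are $o(1)$ uniformly on $[t_*,t_\eta]$.

Define $G(\varphi)=2\Psi\varphi+\kappa\Psi^2\varphi^2$. By \eqref{scales}, $G(1)=x_0^2$, and $G'(\varphi)\ge\eta x_0^2$ for $\varphi\ge\eta$. In the scalar case Theorem \ref{thm:law} reads
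\begin{equation}\label{Js}
J=x_m^2-e^2-G(\varphi),\qquad\dot J=2rx_m-2\sigma x(x_m-e).
\end{equation}
We have $J(0)=-x_0^2+o(1)$ and $J(t_*)-J(0)=O(t_*)$. Hence $G(\varphi(t_*))=G(1)+o(1)$, and so $\varphi(t_*)\to1$.

\subsection{The dead time}
All $o(1)$ terms here are uniform over $t_*\le t'\le t\le t_\eta$. By \eqref{xsmall} and $T_d\le C\Phi$, we have $\int_{t'}^t|x|\le C$. The last term of \eqref{Js} therefore has integral $o(1)$. Integrating the equation for $x_m$, and using $T_d\le C\ell$ and $\ell/\lambda\to1$, gives
\[
\int_{t'}^tx_m=\int_{t'}^tx+\frac{r(t-t')}\ell+o(1).
\]
Consequently \eqref{Js} gives
\begin{equation}\label{inc}
G(\varphi(t))-G(\varphi(t'))=-2r\int_{t'}^tx-\frac{2r^2(t-t')}\ell+o(1).
\end{equation}
In particular, $\varphi$ varies by $o(1)$ over intervals of length one. Variation of constants for $x$ over $[t-1,t]$ then gives
\[
\Phi x(t)=r/\varphi(t)+o(1)\qquad\text{for }t_*+1\le t\le t_\eta .
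\]
Substitute this in \eqref{inc} with $t'=t_*$, and regard $\varphi$ as a function of $\tau=t/T_d$. Since $2r^2T_d/\Phi=\Psi$ and $2r^2T_d/\ell=\kappa\Psi^2$,
\[
G(\varphi(\tau))=G(1)-\int_{t_*/T_d}^\tau\Big(\frac\Psi{\varphi}+\kappa\Psi^2\Big)d\tau'+o(1).
\]
The integrand equals $G'(\varphi)/(2\varphi)$. So the function $\sqrt{1-\tau}$ satisfies the same equation exactly, with lower limit $0$. On $\varphi\ge\eta$ we have $G'\ge\eta x_0^2$, and the integrand is bounded and Lipschitz uniformly in the gains. Gronwall's inequality gives
\[
\varphi=\sqrt{1-\tau}+o(1)\qquad\text{for }t_*\le t\le\min\{t_\eta,t_2\},\qquad t_2=(1-4\eta^2)T_d .
\]
On this range $\sqrt{1-\tau}\ge2\eta$. Hence $t_\eta>t_2$ for large gains. We conclude that $x\to0$ uniformly on $[t_*,t_2]$ and that $\varphi(t_2)\to2\eta$. As $\eta$ is arbitrarily small, this proves the uniform convergence in the theorem.

\subsection{The recovery}
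From $\dot e=-\lambda e+v$ we get $\ell|e(t_2)|\le C\min\{\Phi,\ell\}\le CT_d$. Since $e(t_2)=o(1)$, it follows that $\ell e(t_2)^2=o(T_d)$. Thus
\[
\ell V(t_2)=\ell e(t_2)^2+\Phi\Psi\varphi(t_2)^2=\big(8r^2\eta^2+o(1)\big)T_d .
\]
Applying \eqref{V} and \eqref{Delta} from time $t_2$ gives
\[
\int_{t_2}^\infty|e^o|^2dt\le C\big(1+\ell V(t_2)\big)\le\big(C\eta^2+o(1)\big)T_d,
\]
with $C$ independent of $\eta$. Also $x_m^o(t)=(r/\sigma)(1-\exp(-\sigma t))$. The integral in the theorem therefore has upper limit at most $C\eta^2$. Let $\eta\to0$. The last claim follows because $e^o(T_d\tau)\to-(r/\sigma)\mathbf 1_{\{\tau<1\}}$ in $\mathcal L_2$. \qed

\section{Proof of Theorem \ref{thm:small}}\label{app:small}
The condition $\rho\le K_2\ell^2$ gives $\kappa\le C$ and $k\le C\ell$. Taking $K_1$ large makes both $k$ and $\ell$ large. In the first subsection, constants depend on $A_m$, $b$, $r$, $x_m(0)$ and $K_2$, but not on $\delta\le1$. The gain $k$ is taken large in terms of $\delta$ and $\theta(0)$. Afterwards, constants may depend on all of the fixed data.

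\subsection{Decay of the fast variables}
By \eqref{b2}, \eqref{psib} and \eqref{V}, we have $\norm x\le C$ and $\norm\psi+\norm e\le C\delta$ for all $t$. For $\delta<m/2$, let $[0,t_1)$ be the maximal interval on which $\norm x>m/2$. On this interval put
\[
X=\norm x^2,\qquad y=\psi^Tx/X,
\]
so that $X\asymp1$, $|y|\le C\delta$ and $v=kXy$. Since $\norm{\dot x}\le C(1+k|y|)$, we have $|\dot X|\le C\delta k$ for $k\ge1/\delta$. By \eqref{fast},
\[
\dot y=-\ell\eps+d,\qquad\dot\eps=-\ell\eps+kXy+q^TA_me,
\]
where $d=(\psi-2yx)^T\dot x/X$ satisfies $|d|\le C\delta(1+k|y|)$.

Let $h^2=y^2+\eps^2+\norm z^2$ and $E=(1+\delta k)h^2+\delta h$. Using $\norm e\le2h$, $\kappa\ell=k$ and \eqref{zw}, we find
\begin{align*}
\tfrac12\tfrac d{dt}(y-\eps)^2&\le-\tfrac12kXy^2+\tfrac12kX\eps^2+CE,\\
\tfrac12\tfrac d{dt}\big(\eps^2+\kappa Xy^2\big)&\le-\ell\eps^2+CE,\\
\tfrac12\tfrac d{dt}\norm z^2&\le-\ell\norm z^2+CE .
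\end{align*}
Choose a constant $M\ge1+\kappa X$, and let
\[
H=(y-\eps)^2+M\big(\eps^2+\kappa Xy^2\big)+\norm z^2\asymp h^2 .
\]
Adding the three inequalities with weights $1$, $M$, $1$, and using $\ell\ge ck$, gives $\dot H\le-ckh^2+CE$. For small $\delta$ and large $k$ this yields $\dot H\le-ckH+C\delta\sqrt H$. Therefore
\[
h(t)\le C\delta\big(\exp(-ckt)+1/k\big),\qquad|v(t)|\le C\delta\big(k\exp(-ckt)+1\big).
\]
By \eqref{err}, $\norm{e^o}\le C\delta$ on $[0,t_1)$. For small $\delta$ this implies $\norm x\ge3m/4$ there, so $t_1=\infty$. We fix such a $\delta$. We also take it small enough that $x_m(0)+(I-bb^T)e_0$ is not a multiple of $b$ whenever $\norm{e_0}\le\delta$.

Let $t_*=k^{-1/2}$, so that $kt_*=\sqrt k$ and $\ell t_*\ge c\sqrt\ell$. Insert the bound on $v$ into the equation for $e$ in \eqref{err}, and split the convolution at $t/2$. This gives
\begin{equation}\label{slow}
|v(t)|\le C,\qquad\norm{e(t)}\le C/\ell\qquad\text{for }t\ge t_* .
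\end{equation}
The first claim of the theorem follows.

\subsection{The stored parameter error}
We claim that $\norm{\psi(t_*)}\ge c$ for all large $k$. Otherwise there is a sequence of admissible gains with $k\to\infty$ and $\psi(t_*)\to0$. Along it, $\psi(0)\to0$, $\eps(t_*)\to0$ and $q\to b$. Thus
\[
\eps(0)\to\eps_0=b^Te_0\ne0,\qquad w(0)\to w_0=x_m(0)+(I-bb^T)e_0 .
\]
By Theorem \ref{thm:law}, $J(t_*)-J(0)=O(t_*)\to0$. Since $\kappa$ is bounded,
\[
w(t_*)w(t_*)^T\ \longrightarrow\ w_0w_0^T-\eps_0^2\,bb^T .
\]
The left side is positive semidefinite. The vectors $w_0$ and $b$ are linearly independent, so some $\zeta$ has $\zeta^Tw_0=0$ and $\zeta^Tb\ne0$. The quadratic form of the right side is negative at $\zeta$, which is a contradiction.

By \eqref{V} and \eqref{slow}, $\dot V\ge-C/\ell$ and $V=\kappa\norm\psi^2+O(\ell^{-2})$ for $t\ge t_*$. Dividing by $\kappa=k/\ell$ gives
\[
\norm{\psi(t)}^2\ge\norm{\psi(t_*)}^2-C(1+t)/k .
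\]
So there is a $c_2>0$ such that, for large $k$,
\begin{equation}\label{stored}
\norm{\psi(t)}\ge c_2\qquad\text{for }1\le t\le c_2k .
\end{equation}

\subsection{The true error}
Suppose that the second claim of the theorem fails. Then there are admissible gains with $k\to\infty$, and times $t_i\in[1,c_2k]$, such that the integral of $\norm{e^o}^2$ over $I_i=[t_i,t_i+T]$ tends to zero. By \eqref{slow}, $\dot e^o$ and $\dot x$ are uniformly bounded on $I_i$. Hence $e^o\to0$ uniformly on $I_i$.

By \eqref{err} and \eqref{fast},
\[
\ell\eps=b^T(\dot e^o-A_me^o)+q^TA_me-\dot\eps .
\]
So $\int_{t_i}^t\ell\eps\,d\tau\to0$ uniformly for $t\in I_i$. Integrating $\dot\psi=-\ell\eps x$ by parts shows that $\psi(t)-\psi(t_i)\to0$ uniformly on $I_i$. In addition, $\psi^Tx=v/k\to0$ uniformly on $I_i$. Therefore $\psi(t_i)^Tx_m^o(t)\to0$ uniformly on $I_i$. But Assumption \ref{asm:pe} and \eqref{stored} give
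\[
\int_{I_i}\big(\psi(t_i)^Tx_m^o\big)^2dt\ge\alpha c_2^2 .
\]
This contradiction completes the proof. \qed

\end{document}
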